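# How Much Data Does a Closure Model Need? Sharp Rates for Randomly Perturbed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned closure models are thought to need more fully resolved data than the statistics they are meant to predict, and to become harder to learn as the attractor dimension grows. We determine their data requirement for a flow whose invariant measure is Ahlfors regular of dimension $d>1$ and has no equilibrium in its support. The flow is reduced to $n\ge2$ variables by an arbitrarily small Gaussian perturbation of a given linear filter. The data are $N$ independent short trajectories. Errors are mean absolute errors, averaged over the filter and minimax over $C^1$-small conjugates of the flow.

For $n<d$, the optimal closure is learned at the sharp rate $N^{-\frac12+\frac{n-1}{2(d-1)}}$, with no smoothness assumption on it. The exponent improves with $d$ and tends to the Monte Carlo exponent. For $n=d$, no algorithm has a polynomial rate. For $n>d$, the sharp rate is $N^{-\min(n-d,1)/(d-1)}$, up to a logarithm at $n=d+1$.

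For $n<d$, we also construct a stochastic closure whose long-term distribution, from every initial condition, is as accurate in total variation as any direct estimate, up to a constant. Finally, we prove upper bounds for the two-dimensional Navier–Stokes equations. With steady trigonometric forcing, they need a locally perturbed filter and correlation dimension above $n$. With hypoelliptic random forcing, they hold for every Fourier cutoff.

## 1 Introduction

A coarse simulation of a chaotic system retains $n$ variables and represents the rest through a closure model. Least-squares training of such a model targets the conditional mean of the resolved tendency, known as the optimal closure [2]. The training data come from expensive fully resolved simulations, so the amount needed decides whether the method is useful.

Wang et al. [1] raised this question and gave a pessimistic answer. They bound the uniform error of a Lipschitz least-squares closure from below by $N^{-1/(d_0+2)}$, where $d_0$ is the dimension of the filtered attractor. They conclude that closures need more data than direct estimation of the statistics, that this worsens with the Reynolds number, and that one should learn the solution operator instead. Their bound concerns one estimator and takes Lipschitz regularity as a hypothesis. It leaves open how regular the optimal closure is and how well it can be learned.

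Other work gives generalization bounds for learned model error [3], studies convergence to the optimal closure numerically [4], and examines which closures retain long-term statistics [5, 6]. For many observed variables, Schroer, Sauer, Ott and Yorke [11] conjectured that self-intersections spoil prediction at scale $s$ on a set of measure $s^{n-d}$. Barański, Gutman and Śpiewak [12] proved an upper bound of this form for delay maps. We know of no earlier minimax theory for the optimal closure.

**Our Approach:** We derive the regularity of the closure from the dimension of the invariant measure. When $n<d$, many fine states lie over each coarse state, and averaging over them smooths the closure. The non-uniqueness emphasized in [1] is therefore what makes learning fast. When $n>d$, a typical coarse state determines the fine state, and interpolation works. At $n=d$ both mechanisms fail. We call this regime the gray zone, by analogy with atmospheric modeling [23]. Table 1 summarizes the results.

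| Target | Regime | Minimax error |
|---|---|---|
| Optimal closure | $n<d$ | $r_N^{(d-n)/2}$ |
| Optimal closure | $n=d$ | at least $(\log N)^{-3/2}$ |
| Optimal closure | $d<n<d+1$ | $r_N^{\,n-d}$ |
| Optimal closure | $n\ge d+1$ | $r_N$, up to $\log N$ at $n=d+1$ |
| Filtered invariant measure, in total variation | $n<d$ | $r_N^{(d-n)/2}$ |
| Solution operator | no filter | $r_N$ |

*Table 1: Rates in the setting of Section 2.1, on $C^1$ neighborhoods, with $r_N=N^{-1/(d-1)}$.*

Several tools are borrowed. Smoothing by typical projections is the Fourier argument of Kaufman [7] and Peres and Schlag [8]; see also [9] and, for a related effect in regression, [10]. The gains from observing paths and from smoothing in Wasserstein distance appear in [13] and [14]. Diffusions with a prescribed invariant density are classical [15]. Our lower bounds follow the scheme of Assouad [16]. Their main new ingredient is a family of perturbations along flow tubes that works around every regular system and is chosen independently of the filter.

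## 2 Results

We first describe the learning problem. We then treat the closure, the long-term statistics, the solution operator and the Navier–Stokes equations.

### 2.1 Background

Consider $\partial_tu=\mathcal Au$ on $\mathbb R^D$, with flow $S(t)$ and an invariant probability measure $\mu$ of compact support $\Omega$. For a linear filter $F:\mathbb R^D\to\mathbb R^n$, put
$$
\rho=F_\#\mu,\qquad b(v)=\mathbb E_\mu[F\mathcal Au\mid Fu=v],\qquad J=b\rho .
$$
The optimal closure is $b$ minus the vector field of the coarse solver. That field is fixed and known, so we estimate $b$, with error
$$
\operatorname{err}(\hat b)=\int|\hat b-b|\,d\rho .
$$

**Regular systems.** Let $d>1$. A system is *$d$-regular* if $\mathcal A$ is smooth and bounded with all derivatives bounded, has no zero on $\Omega$, and
$$
K^{-1}s^d\le\mu(B(u,s))\le Ks^d\qquad(u\in\Omega,\ 0<s\le1).
$$
Examples are geodesic flows of compact hyperbolic manifolds, embedded as attractors, and suspensions of linear solenoids with conformal contraction. Neither hyperbolicity nor mixing is assumed.

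**Filters.** We take $F=F_0+\tau G$, where $F_0$ is any filter, $\tau>0$ is arbitrary, and $G$ has independent standard Gaussian entries. If $F_0$ is onto, this is equivalent to keeping $F_0$ and making a random linear change of variables in the system.

**Data.** A *burst* is a trajectory $(S(t)u)_{0\le t\le1}$ with $u\sim\mu$, and a *snapshot* is a single $u\sim\mu$. The learner receives $F$ and $N$ independent bursts, drawn independently of $F$. Expectations are over both.

**Local minimax error.** Fix a $d$-regular system and $0<\eta\le\frac12$. For $k\ge1$, let $\mathcal U^k$ consist of the systems $(\Phi_*\mathcal A,\Phi_\#\mu)$, where $\Phi$ is a smooth diffeomorphism equal to the identity off a compact set and
$$
\|\Phi-\mathrm{id}\|_{C^k}\le\eta,\qquad \|\Phi_*\mathcal A-\mathcal A\|_{C^k}\le\eta .
$$
If the original system has a mixing hyperbolic attractor, as assumed in [1], so does every member of $\mathcal U^k$. Define
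$$
\mathfrak E_N^k=\inf_{\hat b}\ \sup_{\mathcal U^k}\ \mathbb E\operatorname{err}(\hat b),\qquad r_N=N^{-1/(d-1)} .
$$
The infimum is over all estimators, which may use the full fine-grid data. Throughout, $N$ is large and constants are independent of $N$.

### 2.2 Learning the Optimal Closure

**Theorem 2.1 (Sample complexity of closure modeling).** *Consider any $d$-regular system, with $2\le n<D$ and $F=F_0+\tau G$.*

*(i) If $n<d$, then $\mathfrak E^1_N\asymp r_N^{(d-n)/2}=N^{-\frac12+\frac{n-1}{2(d-1)}}$.*

*(ii) If $n=d$, then $\mathfrak E^1_N\ge c(\log N)^{-3/2}$.*

*(iii) If $n>d$ and $n\ne d+1$, then $\mathfrak E^1_N\asymp r_N^{\min(n-d,1)}$. If $n=d+1$, then $cr_N\le\mathfrak E_N^1\le Cr_N\log N$.*

*(iv) If $n>d$, then $\mathfrak E_N^k\ge c\,r_N^{k\min(n-d,1)}$ for every $k\ge1$.*

*The upper bounds are attained by estimators that see only the coarse pairs $(Fu,F\mathcal Au)$ along the bursts.*

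**Remark 2.2.** In the sharp cases, access to the fine grid does not improve the rate. Part (iv) shows that slow learning near $n=d$ persists on smoother neighborhoods: for each fixed $k$, the best possible exponent tends to zero as $d\uparrow n$.

### 2.3 Long-term Statistics of the Learned Model

**Theorem 2.3 (A closure as data-efficient as direct estimation).** *In the setting of Theorem 2.1, let $n<d$. From the coarse pairs one can construct a smooth bounded $\hat b$ attaining the rate in (i) and a smooth positive density $\hat\rho$ with the following properties.*

*(i) For every $\varepsilon>0$, the coarse model*
$$
dv=\big(\hat b(v)+\varepsilon\nabla\log\hat\rho(v)\big)\,dt+\sqrt{2\varepsilon}\,dW \tag{1}
$$
*has the unique invariant law $\hat\rho$. From every initial condition, its time averages converge almost surely to $\hat\rho$.*

*(ii) Uniformly on $\mathcal U^1$, $\mathbb E\|\hat\rho-\rho\|_{TV}\le Cr_N^{(d-n)/2}$. Every estimator of $\rho$, even one using the fine-grid data, has worst-case error at least $cr_N^{(d-n)/2}$ on $\mathcal U^1$.*

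*(iii) If $n>3$, then $\mathbb E\,\mathcal W_1(\hat\rho,\rho)\le Cr_N^{(d-n+2)/2}$. The time average $\rho_N$ of the filtered training bursts satisfies $\mathbb E\,\mathcal W_1(\rho_N,\rho)\ge cN^{-1/(n-1)}$.*

**Remark 2.4.** The two exponents of $N^{-1}$ in (iii) differ by $\frac{(d-n)(n-3)}{2(d-1)(n-1)}>0$. In Wasserstein distance, the learned model is thus polynomially more accurate than its training data. The gain comes from smoothing and concerns the worst Lipschitz observable. It does not beat $N^{-1/2}$ for a single observable.

### 2.4 Comparison with Operator Learning

**Theorem 2.5.** *Consider a $d$-regular system and $0<h<1$ such that $S(h)$ is not the identity on $\Omega$. Measure the error of an estimate $\hat S$ by $\int|\hat S-S(h)|\,d\mu$. Its minimax value is of order $r_N$ on $\mathcal U^1$, and at least $cr_N^k$ on $\mathcal U^k$.*

On $\mathcal U^k$, the closure is therefore learned polynomially faster than the solution operator whenever $d>n+2k$. As $d\to\infty$ with $n$ and $k$ fixed, the closure exponent in Theorem 2.1(i) tends to $\frac12$, while the operator exponent tends to $0$.

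### 2.5 The Navier–Stokes Equations

The upper bound for $n<d$ needs much less than $d$-regularity (Proposition 4.1). We apply it to the vorticity equation on $\mathbb T^2$, where
$$
\mathcal Aw=\nu\Delta w-(\mathcal Kw)\cdot\nabla w+f ,
$$
$w$ and $f$ have mean zero, and $\mathcal K$ is the Biot–Savart operator. The viscosity $\nu>0$ is arbitrary. The data are now $N$ independent snapshots.

**Theorem 2.6.** *(i) Let $f$ be a steady trigonometric polynomial, such as the Kolmogorov force. Let $\mu$ be any invariant probability measure, with lower correlation dimension*
$$
d=\liminf_{s\to0}\frac{\log(\mu\otimes\mu)\{\|w-w'\|_{L^2}\le s\}}{\log s}.
$$
*Let $F_0$ be continuous on some Sobolev space, and set*
$$
(Fw)_j=(F_0w)_j+\tau\int\zeta_jg_jw\,dx,\qquad j=1,\dots,n .
$$
*Here the $\zeta_j$ are nonzero smooth functions, whose supports may be arbitrarily small, and the $g_j$ are independent centered Gaussian fields with covariance $(1-\Delta)^{-2}$. If $n<d'<d$, there are estimators satisfying Theorem 2.3(i) and*
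$$
\mathbb E\operatorname{err}(\hat b)+\mathbb E\|\hat\rho-\rho\|_{TV}\le CN^{-\frac12+\frac n{2d'}} .
$$

*(ii) Let $f=0$, and force a finite symmetric set of Fourier modes by independent white noises. Assume that these modes generate $\mathbb Z^2$ and do not all have the same length. Let $\mu$ be the unique stationary measure, and let $F$ be the projection onto any finite set of Fourier modes. Then $b$ is smooth on $\{\rho>0\}$, and for every $\epsilon>0$ there is an estimator with $\mathbb E\operatorname{err}(\hat b)\le C_\epsilon N^{-1/2+\epsilon}$.*

In part (ii) the filter is not perturbed. That part rests on the Malliavin estimates of Hairer, Mattingly and Pardoux [20, 21], where smoothness of projected transition densities was established.

## 3 Discussions

For randomly perturbed filters, the difficulty of closure modeling depends on how $n$ compares with $d$. A strongly under-resolved closure is learned at nearly the Monte Carlo rate, and its stationary law is as accurate as any direct estimate of the filtered measure. The pessimism of [1] is justified at $n=d$, where it holds for every algorithm. None of this contradicts their bound for Lipschitz least squares, because our estimators are different.

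**Scope and Limitations.** Except in Theorem 2.6(ii), closure errors are averaged over the filter. We prove nothing for an exact Fourier cutoff of a given deterministic flow. The constants deteriorate as $\tau\to0$ and may grow rapidly with $n$, $d$ and $1/\nu$.

The lower bounds assume Ahlfors regularity, which excludes multifractal measures. They concern learners that have the data but not the exact equation. They arise from an open set of filters, so particular filters may do better. Sharpness is proved on $\mathcal U^1$ only, and logarithmic gaps remain at $n=d$ and $n=d+1$. Theorem 2.3 concerns single-time statistics and does not bound the mixing time of (1).

**Future Work.** The main remaining questions are the exact rates on $\mathcal U^k$, the multifractal case, and whether a closure with $m$ delays has a gray zone at $mn=d$.

## References

1. C. Wang, B. Bonev, J. Berner, Z. Li, D. Zhou, J. Wang, T. Kurth, H. J. Bae, A. Anandkumar. Coarse graining with neural operators for simulating chaotic systems. arXiv:2408.05177.
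2. J. Langford, R. Moser. Optimal LES formulations for isotropic turbulence. *J. Fluid Mech.* 398 (1999).
3. M. Levine, A. Stuart. A framework for machine learning of model error in dynamical systems. *Commun. Amer. Math. Soc.* 2 (2022).
4. S. D. Agdestein, B. Sanderse. Approaching the optimal closure: equivariance, inductive bias, and Reynolds-number generalization in data-driven LES. arXiv:2603.05325.
5. M. T. Brolly. Stochasticity and probabilistic trajectory scoring are essential for data-driven closures of chaotic systems. arXiv:2603.28671.
6. L. T. Giorgini. A statistics-preserving closure for geophysical turbulence. arXiv:2609.34028.
7. R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15 (1968).
8. Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102 (2000).
9. B. Hunt, V. Kaloshin. How projections affect the dimension spectrum of fractal measures. *Nonlinearity* 10 (1997).
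10. P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21 (1993).
11. C. Schroer, T. Sauer, E. Ott, J. Yorke. Predicting chaos most of the time from embeddings with self-intersections. *Phys. Rev. Lett.* 80 (1998).
12. K. Barański, Y. Gutman, A. Śpiewak. Prediction of dynamical systems from time-delayed measurements with self-intersections. arXiv:2212.13509.
13. J. Castellana, M. Leadbetter. On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21 (1986).
14. J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50 (2022).
15. C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating diffusions. *Ann. Appl. Probab.* 15 (2005).
16. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
17. R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
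18. C. Foias, R. Temam. Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87 (1989).
19. J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16 (2014).
20. M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164 (2006).
21. J. Mattingly, É. Pardoux. Malliavin calculus for the stochastic 2D Navier–Stokes equation. *Comm. Pure Appl. Math.* 59 (2006).
22. D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
23. J. Wyngaard. Toward numerical modeling in the "terra incognita". *J. Atmos. Sci.* 61 (2004).

## 4 Methods

### 4.1 Learning under the Liouville Constraint

For $n<d$ we estimate the pair $Z=(\rho,J)$, which depends linearly on $\mu$. Differentiating the constant function $t\mapsto\int\varphi(FS(t)u)\,d\mu$ gives the stationary Liouville equation $\operatorname{div}J=0$, as in [1]. We impose it as a constraint.

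Let $m_j$ be the occupation measure of the $j$th sample. It is $\delta_{u_j}$ for a snapshot and $\int_0^1\delta_{S(t)u_j}\,dt$ for a burst. In both cases $\mathbb Em_j=\mu$.

**Algorithm 1** (parameters $R,M\ge1$ and $\lambda\ge0$).

1. Form $Z_N=\frac1N\sum_jF_\#\big((1,F\mathcal Au)\,m_j\big)$. Obtain $Z^R$ by restricting its Fourier transform to $|\xi|\le R$.
2. In the Hilbert norm $(\|\cdot\|_{L^2}^2+\lambda\|\cdot\|_{H^{-1}}^2)^{1/2}$, let $(p,q)$ be the projection of $Z^R$ onto the closed convex set
$$
\mathcal C=\Big\{(p,q)\in L^2:\ \operatorname{supp}p\subset\overline B(0,M),\ \textstyle\int p=1,\ |q|\le Mp,\ \operatorname{div}q=0\Big\}.
$$
3. Obtain $(\hat\rho,\hat J)$ by convolving $(p,q)$ with a Gaussian of standard deviation $s_0\le1/N$. Take $s_0$ so small that the change in $L^1$ is at most $1/N$.
4. Return $\hat\rho$ and $\hat b=\hat J/\hat\rho$.

**Proposition 4.1.** *Let $\mu$ be an invariant probability measure on a separable Hilbert space $\mathcal H$. Assume that on its support the trajectories are $C^1$ and $1+\|u\|+\|\mathcal Au\|\le C_0$. Let $F:\mathcal H\to\mathbb R^n$ be a Gaussian random bounded operator, and let $|\cdot|_*\ge0$ be a measurable function with $\operatorname{Var}(\xi\cdot Fz)\ge|\xi|^2|z|_*^2$. Suppose that $\theta\in\{0,1\}$, $\theta<n<d$, and for all $s>0$,*
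$$
(\mu\otimes\mu)\{|u-u'|_*\le s\}\le Ks^d,\qquad \mathbb E\,(m_1\otimes m_1)\{|u-u'|_*\le s\}\le Ks^\theta. \tag{2}
$$
*Take $R=N^{1/(d-\theta)}$ and $M=C_0(1+\|F\|)$. Take $\lambda=R^2$ if $n>\theta+2$, and $\lambda=0$ otherwise. Then the output of Algorithm 1 satisfies Theorem 2.3(i), and*
$$
\mathbb E\operatorname{err}(\hat b)+\mathbb E\|\hat\rho-\rho\|_{TV}\le CR^{-(d-n)/2}.
$$
*If $n>\theta+2$, then also $\mathbb E\,\mathcal W_1(\hat\rho,\rho)\le CR^{-(d-n+2)/2}$. The constant depends only on $n,d,K,C_0$ and the law of $\|F\|$.*

For $\theta=0$ and $K\ge1$, the second condition in (2) is automatic.

### 4.2 Nearest Neighbors

For $n>d$, let $u^*$ be a point of the training bursts that minimizes $|Fu^*-v|$. We set $\hat b(v)=F\mathcal Au^*$.

# Supplementary Information

Appendix A collects auxiliary estimates. Appendices B and C prove the upper and lower bounds of Theorems 2.1, 2.3 and 2.5. Appendix D proves Theorem 2.6.

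## A Notations and Auxiliary Results

For a vector measure $\nu$, we write $|\nu|$ for its variation, $\|\nu\|$ for the total mass of $|\nu|$, and $\widetilde\nu$ for its Fourier transform. Put $\langle\xi\rangle=1+|\xi|$ and
$$
Q_F(s)=(\mu\otimes\mu)\{|F(u-u')|\le s\},\qquad
\Lambda(s)=\begin{cases}1,&n<d,\\ \log(1/s),&n=d,\\ s^{d-n},&n>d.\end{cases}
$$
The conjugacies defining $\mathcal U^1$ are bi-Lipschitz with constant 2. Its members are therefore $d$-regular, with common bounds for $K$, $\Omega$, $\sup|\mathcal A|$, $\min_\Omega|\mathcal A|$ and the Lipschitz constant $L$ of $\mathcal A$. All upper bounds below are consequently uniform on $\mathcal U^1$.

**Lemma A.1.** *For a $d$-regular system the following hold.*

*(a) A burst spends time at most $Cs$ in any ball of radius $s$.*

*(b) Fix $0<T\le1$. The distance $\delta(u)$ from $u\in\Omega$ to the $N$ bursts, restricted to $[0,T]$, satisfies $\mathbb E\delta(u)\le C_Tr_N$.*

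*(c) $\mathbb EQ_F(s)\le Cs^n\Lambda(s)$ for $s\le\frac12$.*

*Proof.* (a) For $|t|\le1/(4L)$, Gronwall's inequality gives $|\mathcal AS(t)u-\mathcal Au|\le|\mathcal Au|/2$. Hence $|S(t)u-u|\ge c|t|$ on $\Omega$. Split $[0,1]$ into intervals of length at most $1/(4L)$.

(b) The expected time spent in $B(u,s)$ is $T\mu(B(u,s))$. By (a), one burst meets this ball with probability at least $cs^{d-1}$. Thus $\mathbb P(\delta(u)>s)\le e^{-cNs^{d-1}}$ for $s\le1$. Integrate in $s$, using that $\Omega$ is bounded.

(c) The vector $Fz$ is Gaussian with covariance $\tau^2|z|^2I$, so $\mathbb P(|Fz|\le s)\le C(s/|z|)^n$. Summing over dyadic ranges of $|u-u'|$ gives
$$
\mathbb EQ_F(s)\le C\sum_{j\ge0,\ 2^js\le C}(2^js)^d\,2^{-jn}\le Cs^n\Lambda(s).\qquad\square
$$

## B Proof of the Upper Bounds

### B.1 Proof of Proposition 4.1

*Step 1: Fourier decay.* Put $a(u)=(1,\mathcal Au)$. For a probability measure $m$ on the support of $\mu$,
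$$
\mathbb E_F\Big\|\int e^{-i\xi\cdot Fu}a\,dm\Big\|^2
=\iint\langle a(u),a(u')\rangle\,\mathbb E_Fe^{-i\xi\cdot F(u-u')}\,dm\,dm
\le C_0^2\iint e^{-|\xi|^2|u-u'|_*^2/2}\,dm\,dm .
$$
If $X\ge0$ and $\mathbb P(X\le s)\le Ks^\beta$ for all $s>0$, then $\mathbb Ee^{-|\xi|^2X^2/2}\le C\langle\xi\rangle^{-\beta}$. Given $F$, the quantity $\widetilde Z_N(\xi)$ is an average of $N$ independent variables with mean $\widetilde Z(\xi)$. Taking $m=\mu$ and $m=m_1$ and using (2), we obtain
$$
\mathbb E\,M^{-2}|\widetilde Z(\xi)|^2\le C\langle\xi\rangle^{-d},\qquad
\mathbb E\,M^{-2}|\widetilde Z_N(\xi)-\widetilde Z(\xi)|^2\le CN^{-1}\langle\xi\rangle^{-\theta}.
$$
In particular, almost surely $Z\in H^s$ for every $s<(d-n)/2$, and $Z\in\mathcal C$.

*Step 2: Bias and variance.* Let $j\in\{0,1\}$ satisfy $n>\theta+2j$. Plancherel's theorem and the choice of $R$ give
$$
\mathbb E\,M^{-2}\|Z^R-Z\|_{H^{-j}}^2\le C\big(N^{-1}R^{n-\theta-2j}+R^{n-d-2j}\big)\le CR^{n-d-2j}.
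$$
Projection onto $\mathcal C$ does not increase the distance to $Z$ in the norm of Algorithm 1. By the choice of $\lambda$, the same bounds hold for $(p,q)-Z$.

*Step 3: The errors.* The difference $(p,q)-Z$ is supported in $\overline B(0,M)$. Hence
$$
\|(p,q)-Z\|_{L^1}\le CM^{n/2}\|(p,q)-Z\|_{L^2},\qquad
\mathcal W_1(p,\rho)\le CM^{n/2+1}\|p-\rho\|_{H^{-1}} .
$$
The second bound follows by cutting off a 1-Lipschitz test function that vanishes at the origin. The Gaussian convolution adds at most $C/N$ to each error. Since $|\hat b|\le M$,
$$
\operatorname{err}(\hat b)=\|\hat b\rho-J\|_{L^1}\le\|\hat J-J\|_{L^1}+M\|\hat\rho-\rho\|_{L^1}.
$$
All moments of $M$ are finite, so the Cauchy–Schwarz inequality gives the stated bounds.

*Step 4: Ergodicity.* We have $\operatorname{div}(\hat\rho\hat b)=\operatorname{div}\hat J=0$. Thus $\hat\rho$ solves the stationary Fokker–Planck equation of (1). Since $p$ is supported in $\overline B(0,M)$,
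$$
|\nabla\log\hat\rho(v)+v/s_0^2|\le M/s_0^2 .
$$
So (1) is a uniformly elliptic diffusion with smooth coefficients and Lyapunov function $|v|^2$. Such a diffusion has a unique invariant law, which is the unique probability solution of that equation and is the limit of the time averages from every starting point [17, Chapter 4]. $\square$

### B.2 Consequences for $n<d$

Take $|z|_*=\tau|z|$. Regularity and Lemma A.1(a) give (2) with $\theta=1$, so $R=1/r_N$. This proves Theorem 2.3(i) and the upper bounds in Theorems 2.1(i) and 2.3(ii)–(iii).

It remains to bound the error of $\rho_N$ from below. With probability at least $\frac12$, both $M$ and $\|\rho\|_{L^2}$ are bounded by a constant. The measure $\rho_N$ is then carried by $N$ curves of bounded length. For $s\le1$, their $s$-neighborhood has volume at most $CNs^{n-1}$, and hence $\rho$-mass at most $C(Ns^{n-1})^{1/2}$. For $s=cN^{-1/(n-1)}$ this mass is at most $\frac12$, so $\mathcal W_1(\rho_N,\rho)\ge s/2$.

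### B.3 The Case $n>d$ and the Solution Operator

Fix the data and $u\in\Omega$. Curves are $\mu$-null, so we may assume $\delta=\delta(u)>0$, where $T=1$. The point $u^*$ selected for $v=Fu$ satisfies $|F(u-u^*)|\le\|F\|\delta$.

For $j\ge1$, cover $\{z\in\Omega:2^j\delta<|z-u|\le2^{j+1}\delta\}$ by at most $C2^{jd}$ balls of radius $\delta$ centered in this set. If $u^*$ lies in the set, some center $z$ satisfies
$$
|F(u-z)|\le2\|F\|\delta\le2^{1-j}\|F\|\,|u-z| .
$$
For any unit vector $e$, we have $\mathbb E[\|F\|\mathbf 1_{|Fe|\le s\|F\|}]\le Cs^n$. Indeed, the density of $F$ is at most $Ce^{-c\|F\|^2}$, and the set $\{\|F\|\le l,\ |Fe|\le sl\}$ has volume at most $Cs^nl^{nD}$; sum over integers $l\ge1$. It follows that
$$
\mathbb E_F|\hat b(Fu)-F\mathcal Au|\le L\,\mathbb E_F\big[\|F\|\,|u-u^*|\big]\le C\delta\sum_{j\ge0,\ 2^j\delta\le C}2^{j(1+d-n)} .
$$
The right side is at most $C\delta^{n-d}$, $C\delta\log(C/\delta)$ or $C\delta$, according as $n-d$ is less than, equal to or greater than 1. These functions are concave, so Lemma A.1(b) lets us replace $\delta$ by $r_N$ after averaging over the data. Conditional Jensen gives
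$$
\operatorname{err}(\hat b)\le\int|\hat b(Fu)-F\mathcal Au|\,d\mu .
$$
This proves the upper bounds in Theorem 2.1(iii). Letting $N\to\infty$ and using the triangle inequality also shows that, when $n>d$,
$$
b(Fu)=F\mathcal Au\quad\text{for almost every }F\text{ and }\mu\text{-almost every }u. \tag{3}
$$

For Theorem 2.5, let $u^*$ be the nearest point to $u$ on the bursts restricted to $[0,1-h]$. The state $\hat Su=S(h)u^*$ is part of the data. Its expected error is at most $Ce^{Lh}r_N$ by Lemma A.1(b). $\square$

## C Proof of the Lower Bounds

**Intuition of the Proof.** The data miss a fixed fraction of the flow tubes of width $r\asymp r_N$. We displace these tubes independently. When $n<d$, about $r^{n-d}$ tubes lie over each coarse state, so their average fluctuates by $r^{(d-n)/2}$. When $n>d$, tubes with different velocities overlap on a set of mass about $r^{n-d}$, and there the learner cannot tell which tube it is on.

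**Formal Proof.** We construct a prior on $\mathcal U^k$, independent of $F$, and bound the average error of an arbitrary estimator from below.

*Step 1: Two flow boxes over the same coarse state.*

We claim that there are $u^1,u^2\in\Omega$ such that $z=u^1-u^2$ is linearly independent of each of $\mathcal Au^1$, $\mathcal Au^2$ and $\mathcal Au^1-\mathcal Au^2$.

Suppose that $\mathcal Au-\mathcal Au'$ were a multiple of $u-u'$ for all $u,u'\in\Omega$. The multiple would agree on the three sides of every nondegenerate triangle. Lines are $\mu$-null, so any two pairs are linked by such triangles, and the multiple would be constant. Differences of trajectories are bounded for all real times, so this constant is zero. Then $\mathcal A$ is constant on $\Omega$, and boundedness forces $\mathcal A=0$ there, a contradiction.

The third independence condition therefore holds on a nonempty relatively open subset of $\Omega^2$, which has positive measure. The first two hold almost everywhere because lines are null. This proves the claim.

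Since $D>n$, there is a surjective filter $F_*$ with $F_*z=0$ for which the velocities $V^\alpha=F_*\mathcal Au^\alpha$, $\alpha=1,2$, are nonzero and distinct. Put
$$
g=\min(|V^1|,|V^2|,|V^1-V^2|).
$$
Let $\Theta_y=\mathrm{id}+y\zeta$, where $\zeta$ is a smooth bump equal to 1 near $u^2$ and 0 near $u^1$. Take $y$ uniform in a ball about $0$ whose radius is small compared with $\eta$.

Define the flow boxes $U^\alpha$ by the coordinates
$$
\Psi^\alpha(t,x)=S(t)(u^\alpha+x),\qquad |t|<\ell,\quad x\perp\mathcal Au^\alpha,\quad|x|<2\ell .
$$
Choose $\ell\le1$ and a closed ball $\mathcal N$ of surjective filters around $F_*$ so small that, for every $F\in\mathcal N$:

- $\Theta_y$ is the identity on $U^1$ and the translation by $y$ on $U^2$;
- $|F\mathcal Au-V^\alpha|\le g/10$ on $U^\alpha$;
- $Fy$ has density at least $c$ on $F(U^1)-F(U^2)$.

The last property can be arranged because $F_*u^1=F_*u^2$. It has the following consequence. Let $s^1,s^2$ be functions that do not depend on $y$, such that $s^\alpha$ vanishes off $F(U^\alpha)$, $0\le s^\alpha\le B$ and $\int s^\alpha\ge c$. Then
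$$
\mathbb E_y\int\min\{s^1(v),s^2(v-Fy)\}\,dv\ \ge\ \frac1B\,\mathbb E_y\int s^1(v)\,s^2(v-Fy)\,dv\ \ge\ \frac{c'}B. \tag{4}
$$

*Step 2: The prior.*

By invariance, $\mu=dt\otimes\pi^\alpha(dx)$ in $U^\alpha$. Regularity gives $\pi^\alpha(B(x,s))\asymp s^{d-1}$ for small $s$ and for $x\in\operatorname{supp}\pi^\alpha$ with $|x|\le\ell$.

Put $r=c_0r_N$, with $c_0$ small. In each box choose a maximal $4r$-separated set $\{x_i\}$ of such points. Define the tube $T_i$ by $|t|<\ell$, $|x-x_i|<2r$, and its *core* by $|t|\le\ell/2$, $|x-x_i|\le r$. The tubes are disjoint, and each box contains $\asymp r^{1-d}$ of them. Each tube and each core has mass $\asymp r^{d-1}$.

On $T_i$ let
$$
\varphi_i=\chi(t)\,\psi\big(a_i-|x-x_i|/r\big),\qquad a_i\in[\tfrac54,\tfrac74],
$$
and set $\varphi_i=0$ elsewhere. Here $\chi\in C_c^\infty(-\ell,\ell)$ takes values in $[0,1]$ and equals 1 on $[-\ell/2,\ell/2]$. The function $\psi$ is smooth and nondecreasing, vanishes exactly on $(-\infty,0]$, and equals 1 on $[\frac14,\infty)$. Thus $\varphi_i=1$ on the core. The numbers $a_i$ are arbitrary until Step 5(c).

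Let the $\omega_i$ be independent and uniform in $B(0,\delta)$, where now $\delta=\kappa r^k$. Put
$$
\Phi=\Theta_y\circ\Phi_1,\qquad\Phi_1=\mathrm{id}+\sum_i\omega_i\varphi_i .
$$
Differentiating along the flow costs no power of $r$:
$$
D\Phi_1\,\mathcal A=\mathcal A+\sum_i\omega_i\,\partial_t\varphi_i,\qquad
\|\varphi_i\|_{C^k}+\|\partial_t\varphi_i\|_{C^k}\le Cr^{-k}.
$$
Hence $\Phi_1-\mathrm{id}$ and $(\Phi_1)_*\mathcal A-\mathcal A$ have $C^k$ norm $O(\kappa)$. For small $\kappa$, the system defined by $\Phi$ lies in $\mathcal U^k$. Moreover $\Phi_1(T_i)=T_i$, because $\mathrm{id}+\omega_i\varphi_i$ is a diffeomorphism that fixes the complement of $T_i$.

*Step 3: What the data reveal.*

The data are the images under $\Phi$ of $N$ bursts of the original system. Let $I$ be the set of tubes that these original bursts do not meet. Reveal $F$, $y$, the original bursts, and all $\omega_i$ with $i\notin I$. Conditionally on this information the estimate is fixed, while the $\omega_i$ with $i\in I$ remain independent and uniform.

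An orbit that meets $T_i$ during $[0,1]$ spends time at least $2\ell$ in it during $[-2\ell,1+2\ell]$. So $\mathbb P(i\notin I)\le CN\mu(T_i)\le\frac18$ for small $c_0$. By Markov's inequality, with probability at least $\frac12$ the set $I$ contains at least half the tubes of each box.

Fix a large constant $C_1$. By Lemma A.1(c), with probability at least $\mathbb P(F\in\mathcal N)/2$,
$$
F\in\mathcal N\quad\text{and}\quad Q_F(C_1r^k)\le Cr^{kn}\Lambda(r^k). \tag{5}
$$
These two events are independent of each other, of $y$, and of the $\omega_i$. It suffices to prove the lower bounds conditionally on both. On $\mathcal N$, the vector $F\omega_i$ has length at most $C\delta$ and density at most $C\delta^{-n}$.

*Step 4: The case $n>d$.*

By (3) and Fubini's theorem, almost surely
$$
\operatorname{err}(\hat b)=\int|\hat b(F\Phi u)-F\,D\Phi(u)\mathcal Au|\,d\mu(u).
$$
On the cores in $U^\alpha$, the target $F\,D\Phi\,\mathcal Au$ equals $F\mathcal Au$, which is within $g/10$ of $V^\alpha$.

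Restrict $\mu$ to the cores in $U^\alpha$ indexed by $I$, push it forward by $F$, and convolve with the law of $F\omega_i$. Call the resulting density $p^\alpha$. Then $\int p^\alpha\ge c$, and (5) gives
$$
\|p^\alpha\|_{L^2}^2\le C\delta^{-n}Q_F(C\delta)\le C\delta^{d-n}.
$$
For a large constant $A$, the function $s^\alpha=p^\alpha\mathbf 1_{p^\alpha\le A\delta^{d-n}}$ therefore has integral at least $c/2$.

At each $v$, the value $\hat b(v)$ is at distance at least $g/2$ from one of $V^1,V^2$. The error averaged over the hidden $\omega_i$ is thus at least $\frac g3\int\min\{s^1(v),s^2(v-Fy)\}\,dv$. By (4),
$$
\mathfrak E_N^k\ge c\,\delta^{n-d}.
$$

Next use the prior $\Phi=\mathrm{id}+\sum_i(\omega_i+t\bar\omega_i)\varphi_i$, where $t$ is the time coordinate in the box and the $\bar\omega_i$ are independent copies of the $\omega_i$. Steps 2 and 3 apply unchanged. For $u$ in a core indexed by $I$, the input is $F(u+\omega_i+t\bar\omega_i)$ and the target is $F(\mathcal Au+\bar\omega_i)$.

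The law of $(\omega_i+t\bar\omega_i,\bar\omega_i)$ dominates a constant multiple of the uniform law on $B(0,\delta/2)^2$. Under that uniform law the input and the target are independent, so the expected error at $u$ is at least $c\delta$. Hence $\mathfrak E_N^k\ge c\delta$. This proves Theorem 2.1(iv) and the lower bounds in (iii).

*Step 5: The case $n\le d$.*

Take $k=1$. Let $\nu_i^\omega$ be the image of $\mu|_{T_i}$ under $u\mapsto F(u+\omega\varphi_i(u))$. Let $J_i^\omega$ be the same image with weight $F(\mathcal Au+\omega\,\partial_t\varphi_i)$. Both are carried by $F(T_i)$.

*(a) The velocity within one tube.* For $T_i\subset U^\alpha$, put $\gamma_i(t)=F\Psi^\alpha(t,x_i)$ and $e=V^\alpha/|V^\alpha|$. Since $n\ge2$, we can choose a unit vector $e'\perp e$. By Step 1,
$$
e\cdot\gamma_i'\ge0.9\,|V^\alpha|,\qquad|e'\cdot\gamma_i'|\le0.1\,|V^\alpha| .
$$
Let $t_i(v)\in[-\ell,\ell]$ minimize $|e\cdot(v-\gamma_i(t))|$, and put $V_i(v)=\gamma_i'(t_i(v))$. A point of $T_i$ with time coordinate $t$ is mapped to some $v$ within $Cr$ of $\gamma_i(t)$, so $|t_i(v)-t|\le Cr$. Therefore
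$$
|J_i^\omega-V_i\nu_i^\omega|\le Cr\,\nu_i^\omega,\qquad|V_i-V^\alpha|\le g/10. \tag{6}
$$

*(b) A displacement moves a fixed fraction of the mass.* Define the measure $\sigma_i=\mathbb E|\nu_i^\omega-\nu_i^{\omega'}|$, where $\omega,\omega'$ are independent and uniform in $B(0,\delta)$. Consider the test function
$$
H(v)=e'\cdot v-e'\cdot\gamma_i(t_i(v)).
$$
Its second term is $\frac19$-Lipschitz, and $|H|\le Cr$ on $F(T_i)$. With probability at least $c$, the vector $w=F(\omega-\omega')$ satisfies $e'\cdot w\ge|w|/2\ge cr$. On that event,
$$
\int H\,d(\nu_i^\omega-\nu_i^{\omega'})\ge\frac{|w|}3\int\varphi_i\,d\mu\ge cr^d .
$$
Hence $\|\sigma_i\|\ge c_1r^{d-1}$, where $c_1$ does not depend on $a_i$ or on $F\in\mathcal N$.

*(c) The moved mass is spread out.* We can choose a constant $\lambda_0>0$ and the numbers $a_i$, independently of $F$, so that
$$
\mu\{0<\varphi_i<\lambda_0\}\le c_1r^{d-1}/4 .
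$$
To see this, note that on this set one of the two factors of $\varphi_i$ lies in $(0,\sqrt{\lambda_0})$. For $\chi$, this confines $t$ to a set of length $o(1)$ as $\lambda_0\to0$. For $\psi$, it confines $x$ to a shell of width $o(1)r$. The $\pi^\alpha$-mass of that shell, averaged over $a_i$, is $o(1)r^{d-1}$.

The part of $T_i$ where $\varphi_i=0$ cancels in $\sigma_i$. The part where $\varphi_i\ge\lambda_0$ contributes to $\mathbb E\nu_i^\omega$ a density of at most
$$
C(\lambda_0\delta)^{-n}\mu\{u\in T_i:|Fu-v|\le Cr\}\le Cr^{d-n}.
$$
Thus $\sigma_i$ is bounded by the sum of a density of size $Cr^{d-n}$ and a measure of mass $c_1r^{d-1}/2$. With (b), this shows that $\sigma_i\ge s_i\,dv$ for a function $s_i$ satisfying
$$
0\le s_i\le Cr^{d-n}\mathbf 1_{F(T_i)},\qquad\int s_i\ge c_1r^{d-1}/2 .
$$

*(d) Counting the tubes over a point.* Let $\Gamma^\alpha(v)$ be the number of tubes $T_i\subset U^\alpha$ with $v\in F(T_i)$. Each of them contains a piece of length $r$ and mass at least $cr^d$ that $F$ maps within $Cr$ of $v$. Hence
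$$
\Gamma^\alpha(v)\le Cr^{-d}\mu\{u':|Fu'-v|\le Cr\}.
$$
Since $\sigma_i\le2\,\mathbb E\nu_i^\omega$, it follows from (5) that
$$
\sum_{T_i\subset U^\alpha}\int\Gamma^\alpha\,d\sigma_i\le Cr^{-d}Q_F(C_1r)\le Cr^{n-d}\Lambda(r).
$$
Put $\Gamma_0=Ar^{n-d}\Lambda(r)$, with $A$ a large constant, and
$$
s^\alpha=\mathbf 1_{\Gamma^\alpha\le\Gamma_0}\sum_{i\in I,\ T_i\subset U^\alpha}s_i .
$$
By (c) and Markov's inequality, $\int s^\alpha\ge c$ and $s^\alpha\le C\Lambda(r)$.

*(e) Adding the fluctuations.* From now on, translate $\nu_i^\omega$, $J_i^\omega$, $\sigma_i$ and $V_i$ by $Fy$ for the tubes in $U^2$. We may assume that $\hat b$ is bounded, since projecting it onto a ball containing all possible values of $b$ does not increase the error. Then
$$
\operatorname{err}(\hat b)=\|\hat b\rho-J\|=\Big\|\,\Xi+\sum_{i\in I}\big(\hat b\nu_i^{\omega_i}-J_i^{\omega_i}\big)\Big\|,
$$
where the measure $\Xi$ is determined by the revealed information.

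Let $\Delta_i$ be the difference between the $i$th summand and an independent copy of it. By the triangle inequality and symmetry, the conditional expected error is at least $\frac12\mathbb E\|\sum_i\epsilon_i\Delta_i\|$, where the $\epsilon_i$ are independent random signs.

At most $2\Gamma_0$ tubes lie over each point of
$$
E=\{v:\Gamma^1(v)\le\Gamma_0,\ \Gamma^2(v-Fy)\le\Gamma_0\}.
$$
For fixed values of the $\Delta_i$, take their densities with respect to a common measure. Apply Khintchine's inequality pointwise, followed by Cauchy–Schwarz on $E$. This gives
$$
\mathbb E\Big\|\sum_{i\in I}\epsilon_i\Delta_i\Big\|\ge c\,\Gamma_0^{-1/2}\sum_{i\in I}\mathbb E|\Delta_i|(E).
$$
By (6), at each $v$ we have $|\hat b-V_i|\ge g/3$ for all tubes of at least one box. Using (6) once more,
$$
\sum_{i\in I}\mathbb E|\Delta_i|(E)\ge\sum_{i\in I}\int_E|\hat b-V_i|\,d\sigma_i-Cr
\ge\frac g3\int\min\{s^1(v),s^2(v-Fy)\}\,dv-Cr .
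$$
Average over $y$ and apply (4) with $B=C\Lambda(r)$. We obtain
$$
\mathfrak E_N^1\ge c\,\Gamma_0^{-1/2}\Big(\frac c{\Lambda(r)}-Cr\Big)\ge c\,r^{(d-n)/2}\Lambda(r)^{-3/2}.
$$
This proves the lower bounds in Theorem 2.1(i) and (ii).

For an estimator of $\rho$, repeat (e) with $\Delta_i=\nu_i^{\omega_i}-\nu_i^{\omega_i'}$. Then $\mathbb E|\Delta_i|=\sigma_i$, and the same bound follows. This completes Theorem 2.3(ii).

*Step 6: The solution operator.*

Choose a single flow box $U$ around a point of $\Omega$ that is not fixed by $S(h)$, so small that $S(-h)U\cap U=\emptyset$. Use the prior $\Phi=\Phi_1$ on this box, and define $I$ as in Step 3.

If $S(h)u$ lies in a core indexed by $i\in I$, then $\Phi u=u$, and the perturbed solution operator maps $u$ to $S(h)u+\omega_i$. Every estimator has expected error at least $c\delta$ at such a point. By invariance these points have mass at least $c$. Since $\delta\asymp r_N^k$, Theorem 2.5 follows. $\square$

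## D Proof of Theorem 2.6

In this appendix $\|\cdot\|$ is the $L^2$ norm.

### D.1 Steady Forcing

**Preliminary of the Proof.** Put $\|z\|_\sigma=\|e^{\sigma|\nabla|}z\|$. We use two known results.

- The global attractor is bounded in $\|\cdot\|_{2\sigma}$ for some $\sigma>0$. Its trajectories extend to uniformly bounded holomorphic $L^2$-valued functions on a fixed strip around the real time axis [18].
- For every ball $B\subset\mathbb T^2$ there are $C$ and $0<\alpha<1$ with $\|z\|\le C\|z\|_{L^2(B)}^\alpha\|z\|_\sigma^{1-\alpha}$. This is propagation of smallness for analytic functions [19].

**Lemma D.1.** *Let $\zeta\ne0$ be smooth and $0<\epsilon<1$. Every difference $z$ of two points of the attractor satisfies $\|z\|\le C_\epsilon\|\zeta z\|_{H^{-2}}^{1-\epsilon}$.*

*Proof.* Let $z(t)=w(t)-w'(t)$ be the difference of the two complete trajectories. It solves
$$
\partial_tz=\nu\Delta z-\operatorname{div}\big(z\,\mathcal Kw+w'\,\mathcal Kz\big).
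$$
The Fourier coefficients of $\mathcal Kw$ and $w'$, weighted by $e^{\sigma|k|}$, are uniformly summable. For any $C^1$ function $a(t)$ with values in $[0,\sigma]$, we therefore have
$$
\frac12\frac d{dt}\|z\|_{a}^2\le-\nu\|\nabla z\|_{a}^2+(|a'|+C)\|z\|_{a}\|\nabla z\|_{a}\le\frac{(|a'|+C)^2}{4\nu}\|z\|_{a}^2 .
$$
Taking $a=0$ gives $\|z(t)\|\le C\|z(0)\|$ on $[0,1]$. Letting $a$ increase linearly from $0$ to $\sigma$ gives $\|z(0)\|_\sigma\le C_t\|z(-t)\|$ for each $t>0$.

Apply the two-constants theorem to the subharmonic function $\log\|z(\cdot)\|$ on the strip slit along $[0,1]$. The harmonic measure of the slit, seen from $-t$, tends to 1 as $t\downarrow0$. For any $\epsilon'>0$ there is thus a $t>0$ with $\|z(-t)\|\le C\|z(0)\|^{1-\epsilon'}$. Consequently $\|z\|_\sigma\le C\|z\|^{1-\epsilon'}$.

Choose a ball $B$ on which $|\zeta|$ is bounded below. Propagation of smallness now gives
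$$
\|z\|^{\alpha+\epsilon'(1-\alpha)}\le C\|\zeta z\|^\alpha .
$$
Since $\zeta z$ is bounded in every Sobolev space, interpolation gives $\|\zeta z\|\le C\|\zeta z\|_{H^{-2}}^{1-\epsilon'}$. The exponent $\alpha$ does not depend on $\epsilon'$, so the lemma follows by taking $\epsilon'$ small. $\square$

**Formal Proof of (i).** The measure $\mu$ is carried by the attractor, on which $w$ and $\mathcal Aw$ are bounded in every Sobolev space. Let $\mathcal H\subset L^2$ be a Sobolev space on which $F_0$ is continuous. The rows of $F$ are independent, so
$$
\operatorname{Var}(\xi\cdot Fz)=\tau^2\sum_j\xi_j^2\|\zeta_jz\|_{H^{-2}}^2\ge|\xi|^2|z|_*^2,\qquad|z|_*=\tau\min_j\|\zeta_jz\|_{H^{-2}} .
$$
By Lemma D.1 and the definition of $d$, condition (2) holds with exponent $d'$ and $\theta=0$. Proposition 4.1 gives the result. $\square$

### D.2 Random Forcing

**Preliminary of the Proof.** Under the stated assumptions the stationary measure is unique [20, Theorem 2.1]. We use the following estimates for the solution $w_t$ started from a fixed $w_0$. They hold for all small $\beta>0$.

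- We have $\int e^{\beta\|w\|^2}d\mu<\infty$ and [20, Lemma 4.10]
$$
\mathbb E\exp\Big(\beta\sup_{t\le1/2}\|w_t\|^2+\beta\nu\int_0^{1/2}\|\nabla w_t\|^2dt\Big)\le Ce^{C\beta\|w_0\|^2}.
$$
- The solution is smooth in the Malliavin sense. The least eigenvalue $\lambda_{\min}$ of the Malliavin matrix of $Fw_{1/2}$ satisfies $\mathbb P(\lambda_{\min}<s)\le C_{p,\beta}\,s^pe^{\beta\|w_0\|^2}$ for every $p$ ([21] and [20, Theorem 4.12]).

**Formal Proof of (ii).** We first bound the Malliavin derivatives in terms of $w_0$. For a solution $z$ of the linearized equation,
$$
|\langle\mathcal Kz\cdot\nabla w,z\rangle|\le C\|\nabla w\|\,\|z\|^{3/2}\|\nabla z\|^{1/2}\le\frac\nu4\|\nabla z\|^2+C\|\nabla w\|^{4/3}\|z\|^2 .
$$
A first derivative solves this equation starting from a forced mode. A higher derivative solves it with sources $\mathcal Kz'\cdot\nabla z''$ formed from lower derivatives, and
$$
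\|\mathcal Kz'\cdot\nabla z''\|_{H^{-1}}\le C\|z'\|_{H^1}\|z''\| .
$$
By induction, the kernels of the derivatives of order $j$ are bounded in $L^\infty_tL^2\cap L^2_tH^1$ by $C_j\exp\big(C_j\int_0^{1/2}\|\nabla w_t\|^{4/3}dt\big)$. Since $\frac43<2$, each moment of this bound is at most $C_\beta e^{\beta\|w_0\|^2}$, with $\beta$ arbitrarily small.

The map $Y(w)=(1,F\mathcal Aw)$ is a continuous quadratic polynomial on $L^2$. Repeated Malliavin integration by parts [22, Proposition 2.1.4] therefore gives
$$
\big|\mathbb E\big[Y(w_{1/2})e^{-i\xi\cdot Fw_{1/2}}\big]\big|\le C_{p,\beta}\,e^{\beta\|w_0\|^2}\langle\xi\rangle^{-p}.
$$
Integrating over $w_0\sim\mu$ shows that $\widetilde Z$ decays faster than every power. Hence $\rho$ and $J$ are smooth, and so is $b$ on $\{\rho>0\}$. Since $Y\in L^2(\mu)$, the first step of Algorithm 1 gives
$$
\mathbb E\|Z^R-Z\|_{L^2}^2\le CR^n/N+C_pR^{-p}.
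$$

Write $Z^R=(\rho^R,J^R)$, and let $\hat b(v)$ minimize $|\rho^R(v)x-J^R(v)|$ over $|x|\le M$. Wherever $|b|\le M$, comparison with $x=b(v)$ gives
$$
\rho\,|\hat b-b|\le CM|Z^R-Z| .
$$
The region where $|v|>M$ or $|b|>M$ contributes at most $C_pM^{-p}$ to the error, because $v$ and $b$ have all moments under $\rho$. Thus
$$
\mathbb E\operatorname{err}(\hat b)\le CM^{1+n/2}\big(R^{n/2}N^{-1/2}+C_pR^{-p}\big)+C_pM^{-p}.
$$
Take $M=R=N^{\epsilon/(n+1)}$ and $p$ large. $\square$
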